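\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\oR}{\overline{\R}}
\newcommand{\ox}{\bar{x}}
\newcommand{\ov}{\bar{v}}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\hf}{\widehat{f}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\qua}{quad}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf An Elementary Proof of the Characterization of\\
Variational Convexity via Quadratic Bundles}
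\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\small{\bf Abstract}. Khanh, Mordukhovich, Phat and Viet, and independently
Rockafellar, showed that the quadratic bundle of a prox-regular function
determines its level of variational convexity. We prove this theorem directly
from the definitions, for every real level and without subdifferential
continuity. The only substantial result we quote is Rademacher's theorem. Both
epigraphical limits in the definition of the bundle, and also the return from
the bundle to the function, are obtained from the inequality that defines the
Moreau envelope. The corresponding test for tilt stability is proved as
well.\\[1ex]
{\bf Mathematics Subject Classification (2020)} 49J52, 49J53, 90C31}

\section{Introduction}\label{sec:intro}

{\em Variational convexity}, introduced by Rockafellar \cite{R19}, asks that the
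subgradients and values of a function near a given primal-dual pair be those of
a convex minorant. Its version with an arbitrary level $s\in\R$ \cite{R24} also
covers the {\em prox-regularity} of Poliquin and Rockafellar \cite{PR96}. For a
${\cal C}^2$ function the level is read from the Hessian. For a nonsmooth
function the Hessian is replaced by the {\em quadratic bundle}, defined in
\cite{R23} for convex functions and extended beyond convexity in
\cite{KMPVa,R26}. The main theorem of Khanh, Mordukhovich, Phat and Viet
\cite[Theorem~4.4]{KMPVb} says that variational $s$-convexity forces the bound
$q\ge\frac s2\|\cdot\|^2$ on all members $q$ of the bundle and that, under
prox-regularity, such a bound with any larger constant is sufficient.

Several routes to sufficiency are known. The proof in \cite{KMPVb} passes to a
Moreau envelope. It uses the correspondence between the second-order derivatives
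of a function and of its envelope \cite{KMPVa}, the envelope criterion for strong
variational convexity \cite{KMP}, a Hessian bundle test for strong convexity, and
matrix estimates that track the modulus. Rockafellar \cite{R26} independently
obtained a formula for the modulus from the theory of generalized twice
differentiability of convex functions and their conjugates, through the
Lipschitz modulus of the gradient of the conjugate; see also the account in
\cite[Remark~4.5]{KMPVb}. Gfrerer \cite{G} had earlier given a criterion in terms
of subspace containing derivatives, which are matched with quadratic bundles in
\cite[Proposition~3.33]{GO} under subdifferential continuity. Under the latter
assumption, Ding, Sarabi and Wang \cite{DSW} treat tilt stability by means of
proto-derivatives and Attouch's theorem.

The aim of this paper is to prove the full theorem without any of this
second-order theory and without conjugate duality. As in \cite{KMPVb}, we look at
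the Hessians of a Moreau envelope. Three observations then do the work.
\begin{itemize}
\item A quadratic shift reduces the problem to $s=0$, instead of $s>0$. Only the
{\em signs} of eigenvalues matter afterwards, so no modulus has to be carried to
the envelope and back.
\item All the generalized quadratic forms we need are given by one explicit
formula $A\mapsto Q_A$, where $A$ is a symmetric matrix. A single lemma with a
proof of a few lines computes the second-order subderivatives and also their
epigraphical limits. The only compactness needed for the bundle is that of a
bounded set of matrices.
\item The gradient inequality for a convex envelope, written at the translated
points $x+v$ and $x'+v$, yields in one line the subgradient inequality for the
original function. No characterization of variational convexity has to be quoted.
\end{itemize}

Section~\ref{sec:prel} collects the definitions and the one classical fact that
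we use. Section~\ref{sec:quad} contains the lemma on epigraphical limits. The
theorem is proved in Section~\ref{sec:main} and applied to tilt stability in
Section~\ref{sec:tilt}. Section~\ref{sec:concl} offers closing comments.

\section{Preliminaries from Variational Analysis}\label{sec:prel}

We put $\oR:=\R\cup\{\infty\}$ and write $B(x,r)$ for an open Euclidean ball. For
symmetric matrices, $A\preceq B$ means that $B-A$ is positive-semidefinite. A
function $f$ is {\em $s$-convex} if $f-\frac s2\|\cdot\|^2$ is convex. The
limiting subdifferential is denoted by $\partial f$. We use only its basic
properties: the Fermat rule, the rule for adding a smooth function, and its
agreement with the subdifferential of convex analysis for convex functions
\cite[10.1, 8.8, 8.12]{RW}.

Let $f\colon\R^n\to\oR$ be lower semicontinuous (l.s.c.), let $\ox\in\dom f$, and
let $\ov\in\partial f(\ox)$. The {\em $f$-attentive $\ve$-localization} $T_\ve$
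of $\partial f$ around $(\ox,\ov)$ has the graph
$$
\gph T_\ve:=\big\{(x,v)\in\gph\partial f\;\big|\;\|x-\ox\|<\ve,\
\|v-\ov\|<\ve,\ f(x)<f(\ox)+\ve\big\}.
$$

\begin{Definition}\label{def:vc}
Given $s\in\R$, we call $f$ {\em variationally $s$-convex} at $\ox$ for $\ov$ if
there are convex neighborhoods $U$ of $\ox$ and $V$ of $\ov$, a number $\ve>0$,
and an $s$-convex function $\hf$ with $\hf\le f$ on $U$, such that
$$
(U\times V)\cap\gph\partial\hf
=\big\{(x,v)\in(U\times V)\cap\gph\partial f\;\big|\;f(x)<f(\ox)+\ve\big\}
$$
and $\hf(x)=f(x)$ for every $(x,v)$ in this set.
\end{Definition}

In that case the subgradient inequality for $\hf$ gives, after decreasing $\ve$,
\begin{equation}\label{growth}
f(x')\ge f(x)+\la v,x'-x\ra+\frac s2\|x'-x\|^2\quad
\mbox{for all }\;x'\in B(\ox,\ve),\ (x,v)\in\gph T_\ve.
\end{equation}
The function $f$ is {\em prox-regular} at $\ox$ for $\ov$ if \eqref{growth} holds
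for some $\ve>0$ and some level $s=-r\le0$. In \cite{KMPVb} prox-regularity is
defined as variational $(-r)$-convexity, which implies this inequality, so our
results apply under either definition.

The following way of checking Definition~\ref{def:vc} is convenient for changes
of variables. Put $\Gamma f:=\{(x,v,f(x))\mid v\in\partial f(x)\}$. Then $f$ is
variationally $s$-convex at $\ox$ for $\ov$ as soon as some {\em finite}
$s$-convex function $\hf$ satisfies
\begin{equation}\label{model}
\hf\le f\;\mbox{ near }\;\ox\qquad\mbox{and}\qquad
\Gamma\hf=\Gamma f\;\mbox{ near }\;(\ox,\ov,f(\ox)).
\end{equation}
Indeed, let the two sets agree in
$B(\ox,\ve)\times B(\ov,\ve)\times(f(\ox)-\ve,f(\ox)+\ve)$. Since $\hf$ is
continuous and $\hf(\ox)=f(\ox)$, there is a ball $U\subset B(\ox,\ve)$ around
$\ox$ on which $\hf\le f$ and $|\hf-f(\ox)|<\ve$. The definition holds with this
$U$ and with $V:=B(\ov,\ve)$.

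Functions $g_k\colon\R^n\to\oR$ {\em epi-converge} to $g$, written
$g_k\xrightarrow{e}g$, if at each $w\in\R^n$ we have
$$
\liminf g_k(w_k)\ge g(w)\;\mbox{ for every }\;w_k\to w,\qquad
\limsup g_k(w_k)\le g(w)\;\mbox{ for some }\;w_k\to w.
$$
We need the {\em Moreau envelope} and the {\em proximal mapping} only for the
parameter $1$:
$$
e_g(z):=\inf_x\Big\{g(x)+\frac12\|x-z\|^2\Big\},\qquad
P_g(z):=\argmin_x\Big\{g(x)+\frac12\|x-z\|^2\Big\}.
$$
These definitions amount to the inequality on which the paper rests:
\begin{equation}\label{env}
g(x)\ge e_g(z)-\frac12\|x-z\|^2,\quad\mbox{with equality if }\;x\in P_g(z).
\end{equation}
Finally, we state Rademacher's theorem in the form used below.

\begin{Proposition}\label{rad}
Let $\varphi$ have a Lipschitz gradient on an open ball $Z$. Then $\nabla\varphi$
is differentiable almost everywhere in $Z$. At each point $z$ of
differentiability, the matrix $A=\nabla^2\varphi(z)$ is symmetric and
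\begin{equation}\label{taylor}
\varphi(z+h)=\varphi(z)+\la\nabla\varphi(z),h\ra+\tfrac12\la h,Ah\ra+o(\|h\|^2).
\end{equation}
If all these matrices are positive-semidefinite, then $\varphi$ is convex on $Z$.
\end{Proposition}
\begin{proof}
The first claim is Rademacher's theorem \cite[Theorem~9.60]{RW}. Symmetry of a
second derivative is a fact of calculus \cite[(8.12.2)]{D}, and \eqref{taylor}
follows by integrating the expansion of $\nabla\varphi$. For the last claim, the
mollifications $\varphi*\rho_k$ have the Hessians
$(\nabla^2\varphi)*\rho_k\succeq0$. On any smaller ball they are thus convex for
large $k$, and they converge to $\varphi$.
\end{proof}

\section{Generalized Quadratic Forms and Quadratic Bundles}\label{sec:quad}

For $v\in\partial f(x)$ and $t>0$, the second-order difference quotient and the
{\em second-order subderivative} are
$$
\Delta_t^2f(x|v)(w):=\frac{f(x+tw)-f(x)-t\la v,w\ra}{\frac12t^2},\qquad
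d^2f(x|v)(w):=\liminf_{t\downarrow0,\;w'\to w}\Delta_t^2f(x|v)(w').
$$
A {\em generalized quadratic form} is a function that equals a quadratic form on
a linear subspace and equals $\infty$ elsewhere.

\begin{Definition}\label{def:quad}
We say that $f$ is {\em generalized twice differentiable} at $x$ for
$v\in\partial f(x)$, and write $(x,v)\in\Omega_f$, if the functions
$\Delta_{t_k}^2f(x|v)$ epi-converge to one and the same generalized quadratic
form for all sequences $t_k\downarrow0$. This form is then $d^2f(x|v)$. The
{\em quadratic bundle} $\qua f(\ox|\ov)$ consists of the generalized quadratic
forms $q$ such that
$$
\tfrac12d^2f(x_k|v_k)\xrightarrow{e}q\quad\mbox{for some }\;
(x_k,v_k)\in\Omega_f\;\mbox{ with }\;(x_k,v_k,f(x_k))\to(\ox,\ov,f(\ox)).
$$
\end{Definition}

If the envelope of a function is $\frac12\la y,Ay\ra$, where $A\preceq I$ is
symmetric, then \eqref{env} bounds that function from below by
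\begin{equation}\label{Q}
Q_A(w):=\sup_{y\in\R^n}\Big\{\frac12\la y,Ay\ra-\frac12\|w-y\|^2\Big\}.
\end{equation}
The expression in braces is concave in $y$, so {\em the supremum is attained at
$y$ exactly when $w=y-Ay$}. In an orthonormal eigenbasis of $A$, with eigenvalues
$a_i\le1$, the maximization splits into $n$ scalar problems and gives
$$
Q_A(w)=\sum_{i:\,a_i<1}\frac{a_i}{2(1-a_i)}\,w_i^2\quad\mbox{if }\;
w\in\rge(I-A),\qquad Q_A(w)=\infty\quad\mbox{otherwise}.
$$
Hence $Q_A$ is a generalized quadratic form, and it has the sign of $A$:
\begin{equation}\label{sign}
Q_A\ge0\iff A\succeq0,\qquad
Q_A>0\;\mbox{ on }\;\R^n\setminus\{0\}\iff A\;\mbox{ is positive-definite}.
\end{equation}
The next lemma supplies both epigraphical limits in Definition~\ref{def:quad}.
No convexity of $g_k$ is assumed.

\begin{Lemma}\label{epi}
Let $A\preceq I$ be symmetric and let $g_k\colon\R^n\to\oR$. Suppose that for
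every $y\in\R^n$ there are points $u_k\in P_{g_k}(y)$, defined for large $k$,
such that
$$
u_k\to y-Ay\qquad\mbox{and}\qquad e_{g_k}(y)\to\tfrac12\la y,Ay\ra.
$$
Then $g_k\xrightarrow{e}Q_A$. In particular, $Q_{A_k}\xrightarrow{e}Q_A$ whenever
symmetric matrices $A_k\preceq I$ converge to $A$.
\end{Lemma}
\begin{proof}
If $w_k\to w$, then \eqref{env} gives
$\liminf g_k(w_k)\ge\frac12\la y,Ay\ra-\frac12\|w-y\|^2$ for every $y$, and so
$\liminf g_k(w_k)\ge Q_A(w)$. The upper estimate is needed only when
$Q_A(w)<\infty$, that is, when $w=y-Ay$ for some $y$. For this $y$ we have
$u_k\to w$, and the equality case of \eqref{env} gives
$$
g_k(u_k)=e_{g_k}(y)-\tfrac12\|u_k-y\|^2\;\longrightarrow\;
\tfrac12\la y,Ay\ra-\tfrac12\|w-y\|^2=Q_A(w).
$$
For the last claim, \eqref{Q} says that
$Q_{A_k}(w)+\frac12\|w-y\|^2\ge\frac12\la y,A_ky\ra$, with equality at
$w=y-A_ky$. The hypothesis therefore holds for $g_k:=Q_{A_k}$ and
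$u_k:=y-A_ky$.
\end{proof}

\section{Variational $s$-Convexity via Quadratic Bundles}\label{sec:main}

The proof of the theorem starts with a reduction to the following
{\em normalized setting}: $f$ is l.s.c., $\ox=0$, $f(0)=0$,
$\ov=0\in\partial f(0)$, and for some $\ve>0$
\begin{equation}\label{norm}
f(x')\ge f(x)+\la v,x'-x\ra-\tfrac14\|x'-x\|^2\quad
\mbox{for all }\;x'\in\R^n,\ (x,v)\in\gph T_\ve.
\end{equation}
We prepare two lemmas in this setting. The first is classical \cite{PR96}, and we
include its short proof.

\begin{Lemma}\label{prox}
In the normalized setting the following assertions hold.
\begin{itemize}
\item[\rm\bf(i)] $P_f(x+v)=\{x\}$ for every $(x,v)\in\gph T_\ve$.
\item[\rm\bf(ii)] On some open ball $Z$ centered at $0$, the mapping $p:=P_f$ is
single-valued, monotone and $2$-Lipschitz, and
$\nabla e_f(z)=z-p(z)\in\partial f(p(z))$. Moreover,
$\big(p(z),\nabla e_f(z),f(p(z))\big)\to(0,0,0)$ as $z\to0$.
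\end{itemize}
\end{Lemma}
\begin{proof}
With $z:=x+v$, inequality \eqref{norm} reads
$$
f(x')+\tfrac12\|x'-z\|^2\ge f(x)+\tfrac12\|x-z\|^2+\tfrac14\|x'-x\|^2,
$$
which proves (i). At the pair $(0,0)$, \eqref{norm} gives
$f\ge-\frac14\|\cdot\|^2$, so $P_f(z)\ne\emptyset$ for every $z$. If
$x\in P_f(z)$, then $v:=z-x\in\partial f(x)$ by the Fermat rule, and comparison
with the origin yields
$$
-\tfrac14\|x\|^2\le f(x)\le\la z,x\ra-\tfrac12\|x\|^2,\quad\mbox{whence}\quad
\|x\|\le4\|z\|,\quad|f(x)|\le4\|z\|^2.
$$
Thus $(x,v,f(x))\to(0,0,0)$ as $z\to0$, and $(x,v)\in\gph T_\ve$ for $z$ in a
small ball $Z$. Take two such pairs $(x,v)$ and $(x',v')$, coming from
$z,z'\in Z$. Adding the two instances of \eqref{norm} gives
$\la z'-z,x'-x\ra\ge\frac12\|x'-x\|^2$, so $p$ is single-valued, monotone and
$2$-Lipschitz. Finally, testing $e_f(z')$ with $x$ and $e_f(z)$ with $x'$ gives
$$
\la v',z'-z\ra-\tfrac12\|z'-z\|^2\le e_f(z')-e_f(z)\le
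\la v,z'-z\ra+\tfrac12\|z'-z\|^2.
$$
Since $v'\to v$ as $z'\to z$, it follows that $\nabla e_f(z)=v$.
\end{proof}

\begin{Lemma}\label{hess}
In the normalized setting, suppose that $A:=\nabla^2e_f(z)$ exists at $z\in Z$,
and put $x:=p(z)$, $v:=\nabla e_f(z)$. Then $-I\preceq A\preceq I$,
$(x,v)\in\Omega_f$, and $\frac12d^2f(x|v)=Q_A$.
\end{Lemma}
\begin{proof}
The bounds on $A$ hold because $I-A=\nabla p(z)$ and $p$ is monotone and
$2$-Lipschitz. Let $g_t:=\frac12\Delta_t^2f(x|v)$. Since $z=x+v$ and
$e_f(z)=f(x)+\frac12\|v\|^2$, expanding the square shows that
$$
g_t(w)+\frac12\|w-y\|^2=
\frac{f(x+tw)+\frac12\|(x+tw)-(z+ty)\|^2-e_f(z)-t\la v,y\ra}{t^2}.
$$
Minimize over $w$ and let $t\downarrow0$. By the differentiability of $p$ at $z$
and by \eqref{taylor},
$$
P_{g_t}(y)=\frac{p(z+ty)-p(z)}{t}\to y-Ay,\qquad
e_{g_t}(y)=\frac{e_f(z+ty)-e_f(z)-t\la v,y\ra}{t^2}\to\frac12\la y,Ay\ra.
$$
Lemma~\ref{epi} now gives $g_{t_k}\xrightarrow{e}Q_A$ for every sequence
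$t_k\downarrow0$.
\end{proof}

We can now prove \cite[Theorem~4.4]{KMPVb}.

\begin{Theorem}\label{main}
Let $f\colon\R^n\to\oR$ be l.s.c.\ and prox-regular at $\ox\in\dom f$ for
$\ov\in\partial f(\ox)$. For $s,\mu\in\R$, consider the two properties:
\begin{itemize}
\item[\rm\bf(i)] $f$ is variationally $s$-convex at $\ox$ for $\ov$.
\item[\rm\bf(ii)] $q(w)\ge\mu\|w\|^2$ for all $q\in\qua f(\ox|\ov)$ and
$w\in\R^n$.
\end{itemize}
Then {\rm(i)} implies {\rm(ii)} for $\mu=s/2$, and {\rm(ii)} implies {\rm(i)}
whenever $\mu>s/2$.
\end{Theorem}
\begin{proof}
If (i) holds, then \eqref{growth} gives $d^2f(x|v)\ge s\|\cdot\|^2$ for all
$(x,v)\in\gph T_\ve$. The pairs $(x_k,v_k)$ in Definition~\ref{def:quad}
eventually lie in $\gph T_\ve$, and a continuous lower bound passes to
epigraphical limits. This proves (ii) with $\mu=s/2$. Assume from now on that
(ii) holds with $\mu>s/2$.

\medskip\noindent
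{\bf Step 1:} {\em Normalization.} Let \eqref{growth} hold at the level $-r$ with
radius $\ve_0$, and pick $c>0$ with $c(r+s)\le\frac12$. Define
$$
g(x):=c\Big[f(\ox+x)-f(\ox)-\la\ov,x\ra-\frac s2\|x\|^2\Big]\;
\mbox{ if }\;\|x\|\le\frac{\ve_0}2,\qquad g(x):=\infty\;\mbox{ otherwise}.
$$
For $\|x\|<\ve_0/2$, we have $v\in\partial f(\ox+x)$ if and only if
$u:=c(v-\ov-sx)\in\partial g(x)$. In that case, for all $\|x'\|\le\ve_0/2$,
$$
g(x')-g(x)-\la u,x'-x\ra
=c\Big[f(\ox+x')-f(\ox+x)-\la v,x'-x\ra-\frac s2\|x'-x\|^2\Big].
$$
The substitution $(\ox+x,v,f(\ox+x))\mapsto(x,u,g(x))$ is the restriction of a
homeomorphism of $\R^{2n+1}$ that sends $(\ox,\ov,f(\ox))$ to the origin. Hence
$g$ satisfies \eqref{norm} for small $\ve$. The same identity shows that the
halved difference quotients are transformed by
$q\mapsto c(q-\frac s2\|\cdot\|^2)$, on any bounded set once $t$ is small. The
same is then true of their epigraphical limits and of the quadratic bundle.
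Finally, if a finite convex function satisfies \eqref{model} for $g$, undoing the
substitution gives a finite $s$-convex function that satisfies \eqref{model} for
$f$.

Renaming $g$ as $f$, we are in the normalized setting, every member of
$\qua f(0|0)$ is positive on $\R^n\setminus\{0\}$, and we have to find a finite
convex function $\hf$ with \eqref{model}.

\medskip\noindent
{\bf Step 2:} {\em The envelope $e_f$ is convex near $0$.} If not,
Proposition~\ref{rad} provides points $z_k\to0$ at which $A_k:=\nabla^2e_f(z_k)$
exists and has a negative eigenvalue. Since $-I\preceq A_k\preceq I$, we may
assume that $A_k\to A$, and $A$ is not positive-definite. By Lemmas~\ref{prox}
and \ref{hess}, the pairs $(x_k,v_k):=(p(z_k),\nabla e_f(z_k))$ belong to
$\Omega_f$ and $(x_k,v_k,f(x_k))\to(0,0,0)$. By Lemmas~\ref{hess} and \ref{epi},
$$
\tfrac12d^2f(x_k|v_k)=Q_{A_k}\xrightarrow{e}Q_A.
$$
Thus $Q_A\in\qua f(0|0)$, and \eqref{sign} makes $A$ positive-definite, a
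contradiction.

\medskip\noindent
{\bf Step 3:} {\em Return to $f$.} Choose $\delta\in(0,\ve]$ such that $e_f$ is
convex on $B(0,2\delta)\subset Z$. Let $(x,v)\in\gph T_\delta$ and
$\|x'\|<\delta$. Lemma~\ref{prox} gives $p(x+v)=x$ and $\nabla e_f(x+v)=v$.
Therefore, by \eqref{env} and convexity,
\begin{equation}\label{back}
f(x')\ge e_f(x'+v)-\tfrac12\|v\|^2
\ge e_f(x+v)-\tfrac12\|v\|^2+\la v,x'-x\ra=f(x)+\la v,x'-x\ra.
\end{equation}
It follows that the finite convex function
$$
\hf(x'):=\sup\big\{f(x)+\la v,x'-x\ra\;\big|\;(x,v)\in\gph T_\delta\big\}
$$
satisfies $\hf\le f$ on $B(0,\delta)$, and that $\hf(x)=f(x)$ and
$v\in\partial\hf(x)$ for all $(x,v)\in\gph T_\delta$.

Conversely, let $(x,v)\in\gph\partial\hf$ be close to $(0,0)$. By
Lemma~\ref{prox}(ii) we can write $x+v=x_1+v_1$ with
$(x_1,v_1)\in\gph T_\delta\subset\gph\partial\hf$. Monotonicity of $\partial\hf$
gives
$$
0\le\la v-v_1,x-x_1\ra=-\|x-x_1\|^2,
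$$
so $(x,v)=(x_1,v_1)\in\gph T_\delta$. This establishes \eqref{model}.
\end{proof}

\begin{Remark}\label{credit}
We record the origin of the ingredients.
\begin{itemize}
\item[\bf(i)] Formula \eqref{Q} is the proximal hull construction of
\cite[Example~1.44]{RW}. Lemma~\ref{epi} is an elementary variant of the
principle that convergence of Moreau envelopes governs epi-convergence; see
\cite{A} and \cite[Theorem~7.37]{RW}. It is so short because the supremum in
\eqref{Q} is attained whenever it is finite, which makes the proximal points a
recovery sequence.
\item[\bf(ii)] That twice differentiability of the envelope implies generalized
twice differentiability of $f$ is known from \cite[Theorem~5.8]{KMPVa} and has
its roots in \cite{PR96b}. That local convexity of the envelope implies
variational convexity is known from \cite{KMP}. Lemma~\ref{hess} and Step~3 prove
these implications directly. The function $\hf$ in Step~3 is the one used in
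\cite{R19}, and the comparison of two pairs with the same sum is Minty's device
\cite{M}.
\item[\bf(iii)] The proof uses (ii) only through the strict inequalities
$q(w)>\frac s2\|w\|^2$ for $w\ne0$. For tilt stability under subdifferential
continuity, the sufficiency of strict positivity appears in
\cite[Theorem~3.10]{DSW}.
\end{itemize}
\end{Remark}

The function $f(x)=-x^4$ with $\ox=\ov=s=0$ shows that $\mu=s/2$ is not
sufficient in Theorem~\ref{main}. The same proof does give a neighborhood test
with no loss in the level. Related tests appear in \cite[Section~4]{G} and
\cite[Theorem~3.5]{DSW}.

\begin{Corollary}\label{nbhd}
Under the assumptions of Theorem~{\rm\ref{main}}, $f$ is variationally
$s$-convex at $\ox$ for $\ov$ if and only if there is $\ve>0$ such that
$d^2f(x|v)\ge s\|\cdot\|^2$ for all $(x,v)\in\Omega_f\cap\gph T_\ve$.
\end{Corollary}
\begin{proof}
Necessity follows from \eqref{growth}. For sufficiency, normalize as in Step~1.
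By Lemmas~\ref{prox} and \ref{hess} and by \eqref{sign}, every Hessian of $e_f$
near $0$ is positive-semidefinite. So $e_f$ is convex near $0$ by
Proposition~\ref{rad}, and Step~3 applies.
\end{proof}

\section{Tilt Stability via Quadratic Bundles}\label{sec:tilt}

Following \cite{PR98}, we call $\ox\in\dom f$ a {\em tilt-stable local
minimizer} of $f$ with modulus $\kappa>0$ if, for some $\delta>0$, the mapping
$$
M(v):=\argmin_{\|x-\ox\|<\delta}\big\{f(x)-\la v,x\ra\big\}
$$
is single-valued and $\kappa$-Lipschitz near $v=0$, with $M(0)=\ox$. In
\cite[Theorem~5.2]{KMPVb}, the next result is deduced from the main theorem and
the known link between tilt stability and strong variational convexity
\cite{PR98,R19,G}. For completeness we also prove that link.

\begin{Theorem}\label{tilt}
Let $f\colon\R^n\to\oR$ be l.s.c.\ and prox-regular at $\ox$ for
$0\in\partial f(\ox)$. For $\kappa,\mu>0$, consider the two properties:
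\begin{itemize}
\item[\rm\bf(i)] $\ox$ is a tilt-stable local minimizer of $f$ with modulus
$\kappa$.
\item[\rm\bf(ii)] $q(w)\ge\mu\|w\|^2$ for all $q\in\qua f(\ox|0)$ and $w\in\R^n$.
\end{itemize}
Then {\rm(i)} implies {\rm(ii)} for $\mu=1/(2\kappa)$, and {\rm(ii)} implies
{\rm(i)} whenever $\mu>1/(2\kappa)$.
\end{Theorem}
\begin{proof}
We may take $\ox=0$ and $f(0)=0$. If (ii) holds with $\mu>1/(2\kappa)$, then
Theorem~\ref{main} gives \eqref{growth} with $s=1/\kappa$. Fix
$\delta\in(0,\ve)$. Every minimizer $x$ of $f-\la v,\cdot\ra$ over the closed
ball of radius $\delta$ satisfies
$\frac1{2\kappa}\|x\|^2\le f(x)\le\la v,x\ra$, so $\|x\|\le2\kappa\|v\|$. For
small $v$ these minimizers are therefore interior, they form the nonempty set
$M(v)$, and $(x,v)\in\gph T_\ve$. Adding \eqref{growth} for two such pairs gives
$\|x-x'\|^2\le\kappa\la v-v',x-x'\ra$, which proves (i).

Now assume (i). By the first paragraph of the proof of Theorem~\ref{main}, it
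suffices to obtain \eqref{growth} with $s=1/\kappa$. On a small closed ball $V$
centered at $0$, put
$$
m(u):=\max_{\|x\|<\delta}\big\{\la u,x\ra-f(x)\big\}.
$$
Then $m\ge0=m(0)$ and
$\la M(u),u'-u\ra\le m(u')-m(u)\le\la M(u'),u'-u\ra$, so $\nabla m=M$ in the
interior of $V$. Let \eqref{growth} hold at the level $-r\le0$ with radius $\ve$.
Since $u\in\partial f(M(u))$ and $f(M(u))\le\la u,M(u)\ra$, we may shrink $V$ so
that $(M(u),u)\in\gph T_\ve$ for all $u\in V$.

Fix $\lambda>r$ and let $(x,v)\in\gph T_\eta$ with $\eta>0$ small. We claim that
$x=M(v)$. Let $u$ minimize
$\lambda m+\frac12\|\cdot\|^2-\la\lambda x+v,\cdot\ra$ over $V$. Comparison with
$0$ gives $\|u\|\le2\|\lambda x+v\|$. Hence $u$ is interior, and
$u-v=\lambda(x-M(u))$. Adding the prox-regularity inequalities for $(x,v)$ and
$(M(u),u)$ yields
$$
-r\|M(u)-x\|^2\le\la u-v,M(u)-x\ra=-\lambda\|M(u)-x\|^2.
$$
Thus $M(u)=x$ and $u=v$, as claimed. For $\|x'\|<\eta$, the point
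$v':=v+(x'-x)/\kappa$ lies in the interior of $V$. Since $\nabla m$ is
$\kappa$-Lipschitz and $m(v)=\la v,x\ra-f(x)$, we conclude that
\begin{align*}
f(x')\ge\la v',x'\ra-m(v')
&\ge\la v',x'\ra-m(v)-\la x,v'-v\ra-\frac\kappa2\|v'-v\|^2\\
&=f(x)+\la v,x'-x\ra+\frac1{2\kappa}\|x'-x\|^2.\qedhere
\end{align*}
\end{proof}

\section{Conclusions and Future Research}\label{sec:concl}

Inequality \eqref{env} reduces the quadratic bundle test to one classical fact: a
${\cal C}^{1,1}$ function whose Hessians are positive-semidefinite is convex.
That fact is itself a special case of the test, since generalized and classical
twice differentiability agree for ${\cal C}^{1,1}$ functions
\cite[Section~4]{KMPVa}.

Finite dimension was used for Rademacher's theorem, for the existence of
minimizers, for the compactness of bounded sets of matrices, and for the
attainment of the supremum in \eqref{Q} whenever it is finite. An extension to
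Hilbert spaces, in the direction proposed in \cite{KMPVb}, would need a
substitute for each of these.

\end{document}
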